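# Transient Representations for Local Changes: Logarithmic for Prediction, Exponential for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual reinforcement learning agent can keep a permanent value function for its usual environment and a small transient table for temporary changes, such as a closed road. Anand & Precup (2026) built such an agent. However, a change at one state can alter the value of every state, so it is unclear whether a small table can hold the correction. We show that the answer is always yes for prediction and can be no for control.

For prediction, every environment with $n$ states has a single representation in which any change to the rewards and transitions of $k$ states is corrected everywhere, to accuracy $\epsilon$, by $O(k\log^2 n/\epsilon)$ slots. The bound does not depend on the horizon, the mixing time or the geometry. The underlying exact representation has norm $O(\sqrt{k}\log(2n/k))$, which is optimal. It can be implemented by hashing rollouts, and its weights can be learned online without task boundaries. For control with horizon $H$, repairing $k$ closures can require size $H^{\Omega(k)}$, whatever the features and the permanent value function. Size $H^{O(k)}$, times a logarithmic factor, is always enough.

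## 1 Introduction

A continual reinforcement learning (CRL) agent must respond to new situations without destroying what it knows. One way to do this is to add a fast transient correction to a slow permanent value function [21, 3]. Anand and Precup [4] argue that the two components need different representations. In their example, the permanent component knows a city, and the transient component handles a road that is closed today. They implement the latter as a bounded hash table and report good results on large tasks.

This design assumes that a local change in the world calls for a small correction to the value function. That is not obvious. Closing a road changes the value of every state from which the agent might reach it, and with a long horizon this can be most of the state space. The features must also be fixed before anyone knows which road will close. The theory in [4] concerns convergence for given features, and does not address what a small transient component can represent.

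In this paper, we answer that question. The main step is to show that every Markov chain has a multiscale basis in which all local changes have small coefficients, as the dyadic intervals are for a corridor.

Our contributions are:

- We construct, for every environment, a transient representation that corrects any change at $k$ states using $O(k\log^2n/\epsilon)$ slots, at any horizon. Its exact form has optimal norm. For mean squared error $\epsilon$ under a given state distribution, the optimal number of features is $\Theta(k/\epsilon)$, independent of $n$ (Sec. 5).
- We realize this representation as hashed tile coding, with a rollout hashed in place of the observation. We prove that a bounded table tracks an arbitrary sequence of local changes (Sec. 6).
- We prove that no such representation exists for control. The worst-case size for $k$ closures is $H^{\Theta(k)}$, up to a logarithmic factor. A lower bound of the same form holds for tables with bounded entries and an arbitrary bounded similarity kernel (Sec. 7).

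## 2 Background

**Permanent and transient value functions.** The agent of [3, 4] predicts with $V^{(PT)}=V^{(P)}+V^{(T)}$ and acts on $Q^{(PT)}=Q^{(P)}+Q^{(T)}$. In [4], the transient value is a sum of entries from several tables, indexed by MinHash signatures [6] of the observation.

**Local changes.** A change at $k$ states is a rank-$k$ update of the successor representation [8, 19]. This gives a representation whose size is linear in the horizon (Sec. 3), the best general bound we know of. Maity et al. [16] study the reuse of data under sparse model changes, with a full tabular model. Peng and Papadimitriou [18] give conditional lower bounds on the time needed to update optimal values. Our lower bounds concern representation size and are unconditional.

**Compressing Markov chains.** Earlier approaches include diffusion wavelets [15], hub decompositions of personalized PageRank [12], state selection for reversible chains [10], and shifted successor measures [9]. How well they compress depends on the spectrum, on local mixing, or on the graph. Kleinberg's detection sets [14] are independent of the size of the graph, but concern connectivity. Our bounds hold for all chains.

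**Tools.** We choose landmarks using the stable committee theorem of Jiang, Munagala and Wang [13], which builds on [7]. Trajectories play the role of voters. The resulting hierarchy resembles a skip list [20].

## 3 Local Changes and Transient Representations

Fix a *base environment* with $n$ states and discount $\gamma<1$, and let $H=1/(1-\gamma)$. Episodes may terminate. A task $\tau$ is *$k$-local* if its rewards and transitions agree with the base outside a set $F_\tau$ of at most $k$ states. Inside $F_\tau$ they are arbitrary. A *closure* is the special change that makes a state end the episode with no reward.

A *representation* of a family of tasks consists of a permanent function $V^{(P)}$, a feature matrix $Z$ with rows $z(s)$, and a weight vector $w_\tau$ for each task. Only $w_\tau$ may depend on the task. We measure it in three ways:

- It is *$\epsilon$-accurate* if $\|V^{(P)}+Zw_\tau-v_\tau\|_\infty\le\epsilon$ for every task, where $v_\tau$ is the true value function.
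- It has *width* $W\ge1$ if every $z(s)$ and every $w_\tau$ has at most $W$ nonzero entries. Thus a query reads at most $W$ bins and a task occupies at most $W$ slots.
- Its *norm* is $\sup_s\|z(s)\|_2\cdot\sup_\tau\|w_\tau\|_2$, the quantity in standard regret bounds for gradient descent.

The number of columns of $Z$ is unrestricted, so width covers dense linear features, lookup tables and tile coding. For control, states are replaced by state–action pairs and $v_\tau$ by the optimal action values $Q_\tau^*$.

For prediction, we treat discounting as termination with probability $1-\gamma$. Let $P$ be the resulting substochastic transition matrix of the evaluated policy in the base environment, and let $v_0$ be its value function. Subtracting the two Bellman equations shows that the correction $\Delta_\tau=v_\tau-v_0$ satisfies
$$\Delta_\tau(s)=(P\Delta_\tau)(s)\qquad\text{for all }s\notin F_\tau. \tag{1}$$

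If $\|\Delta_\tau\|_\infty\le1$, then (1) writes $\Delta_\tau$ as a combination of $k$ columns of $(I-P)^{-1}$ with coefficients in $[-2,2]$. The rows of this matrix sum to at most $H$. Dropping entries below $\epsilon/(2k)$ therefore gives width $2kH/\epsilon$. For long horizons this is no better than a full table.

## 4 Illustrations

### 4.1 Prediction

**A corridor.** The agent walks along $n$ states to a reward, with negligible discounting. Closing state $j$ erases the value of states $1,\dots,j$, so a lookup table needs up to $n$ slots. Every prefix is a disjoint union of $O(\log n)$ dyadic intervals, and every state lies in $O(\log n)$ of them. Interval features therefore have width $O(\log n)$. This construction uses the order of the states, which a general chain lacks.

**A hub.** The states of a set $A$ move to a hub, and all other states terminate. Raising the reward at the hub from $0$ to $1$ adds $\gamma$ to the values on $A$.

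Suppose one feature matrix gives width $W$ and accuracy below $\gamma/4$ for every $A$. Subtract the weights of the two tasks and threshold the predicted difference at $\gamma/2$. This recovers $A$ from a vector with at most $2W$ nonzero entries. At most $nW$ columns of $Z$ are nonzero, so there are at most $(nW)^{2W}$ relevant supports. Each yields at most $n^{2W}$ sets, by counting the cells of a hyperplane arrangement. Hence $2^{n-1}\le(n^2W)^{2W}$ and $W=\Omega(n/\log n)$.

*A useful general guarantee therefore requires features that depend on the dynamics. Tile coding with a fixed hash of the observation cannot provide one.*

### 4.2 Control

Take two one-way corridors with positions $0,\dots,H$, each ending in a reward. For $a\in\{1,\dots,H\}$, an entrance $u_a$ sends the agent at random to position $a$ of the first corridor or position $H+1-a$ of the second. Task $a$ closes the two positions just behind these.

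In task $a$, every entrance $u_{a'}$ with $a'<a$ is blocked in the first corridor, and every one with $a'>a$ is blocked in the second. Two closures thus single out one best entrance among $H$. If each start state can reach its own subset of entrances, its optimal value tells us whether $a$ belongs to that subset. Optimal values can therefore encode an arbitrary $H\times H$ binary matrix. Sec. 7 extends this example to $k$ closures.

## 5 Theoretical results

This section and the next concern prediction. We use two assumptions.

**Assumption 5.1.** The policy is fixed, and every task is $k$-local, with $1\le k\le n$.

**Assumption 5.2.** The values of the base environment and of every task lie in $[0,1]$.

The second assumption only sets a scale. The proofs use $\|\Delta_\tau\|_\infty\le1$, so accuracy can be read as relative to the size of the correction. We assume no irreducibility, reversibility or mixing. Throughout, let
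$$L=1+\lceil\log_2(n/k)\rceil .$$

**Theorem 5.3 (Main result).** *There is a matrix $Z=[Z_1\ \cdots\ Z_L]$ with at most $2n$ columns, depending only on $P$ and $k$, with the following properties. Each block $Z_i$ is nonnegative and has row sums at most $1$. Every task satisfying Assumptions 5.1 and 5.2 has weights $w_\tau=(w_{\tau,1},\dots,w_{\tau,L})$ with*
$$v_\tau=v_0+\sum_{i=1}^L Z_iw_{\tau,i},\qquad \|w_{\tau,i}\|_\infty\le2,\qquad \|w_{\tau,i}\|_1\le96k .$$

*Proof.* We give the idea here and the complete argument in Appendix A.1.

Given a set $B$ of landmarks, predict the correction at a state by its expected value at the first landmark reached. By (1), an error arises only when the trajectory meets $F_\tau$ before $B$ (Lemma A.3).

For any set $U$ of start states, there is a set $B$ of at most half its size such that, for every state $j$, an expected number of at most $48$ of the $|U|$ trajectories meet $j$ before $B$ (Lemma A.2). The errors on $U$ then sum to at most $96k$, for all tasks at once. We store these errors as one block of weights, replace $U$ by $B$, and repeat. ∎

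**Corollary 5.4.** *The $k$-local tasks have an exact representation of norm at most $14\sqrt{k}\,L$. For each $\epsilon\in(0,1]$, they have an $\epsilon$-accurate representation of width at most $192kL^2/\epsilon$.*

*Proof.* We have $\|z(s)\|_2^2\le\|z(s)\|_1\le L$ and $\|w_\tau\|_2^2\le2\|w_\tau\|_1\le192kL$, which gives the norm. Now delete all weights of magnitude at most $\epsilon/(2L)$, and then all entries of $Z$ that are at most $\epsilon/(192kL)$. Each step changes a prediction by at most $\epsilon/2$. The $\ell_1$ bounds leave at most $192kL^2/\epsilon$ entries in each vector. ∎

If the error is averaged over states or over tasks, the dependence on $n$ disappears too. For a set $B$, let $\Omega_B(s,u)$ be the probability that $u$ is the first state of $B$ visited by the base chain started at $s$. Write $(\Omega_Bf)(s)=\sum_{u\in B}\Omega_B(s,u)f(u)$. This is a table of corrections at the landmarks, read by interpolation.

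**Theorem 5.5.** *Under Assumptions 5.1 and 5.2, the following hold.*

*(a) For every state distribution $\mu$ and every $l\ge1$, there is a set $B$ of at most $l$ states such that, for every task,*
$$\mathbb E_{s\sim\mu}\big[(\Delta_\tau(s)-\Omega_B\Delta_\tau(s))^2\big]\le 96k/l .$$

*(b) If $\tau_1,\dots,\tau_m,\tau$ are i.i.d. and $B=F_{\tau_1}\cup\dots\cup F_{\tau_m}$, then for every state $s$,*
$$\mathbb E\,|\Delta_\tau(s)-\Omega_B\Delta_\tau(s)|\le 2/(m+1).$$

Part (b) suggests what to retain from past tasks: the places where they differed from the base. These places make good landmarks even if none of them changes again.

**Theorem 5.6 (Optimality).** *Let $q=\lfloor n/k\rfloor\ge2$ and $\gamma^q\ge1/2$. There are an $n$-state environment, a distribution $\mu$ and a family of tasks with $k$ closures such that:*

*(a) Every exact representation has norm at least $\sqrt{k}\,\ln q/(2\pi)$.*

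*(b) If $k\le l\le n/5$, every representation with $l$ features has $\mu$-mean squared error at least $k/(320\,l)$ on some task.*

*Proof.* Both theorems are proved in Appendix A.1. ∎

The lower bound uses $k$ disjoint corridors. In these two measures, then, *no environment is harder than a collection of corridors by more than a constant factor.*

Part (b) also supports the preference for non-parametric transients in [4]. For large $n$ and small $\epsilon$, a dense linear transient needs $\Omega(k/\epsilon^2)$ weights in the worst case to be $\epsilon$-accurate. A sparse table needs only $O(kL^2/\epsilon)$.

## 6 Non-parametric Approximation by Hashing Rollouts

The rows of $Z_i$ are distributions over landmarks, with any missing mass standing for termination. Sampling from them turns Theorem 5.3 into tile coding. The construction has four stages.

**1. Landmarks.** Build the sets $U_1,\dots,U_L$ of Appendix A.1. The first contains all states, and each later set is at most half as large as its predecessor.

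**2. Hashing.** For each state $s$, fix $R$ independent rollouts of the base chain. In rollout $r$, put $Y^r_1(s)=s$. Let $Y^r_{i+1}(s)$ be the first state of $U_{i+1}$ visited at or after the time at which $Y^r_i(s)$ was selected. If the rollout ends first, the hash is empty and reads as zero. As in MinHash, each hash is the first element of a set in a random order. Here the dynamics supply the order.

**3. Value estimation.** Slots are keyed by a level and a landmark, and absent slots read as zero. The estimate is
$$V^{(T)}(s)=\hat z(s)^\top w:=\frac1R\sum_{r=1}^R\sum_{i=1}^Lw_i\big(Y^r_i(s)\big).$$

**4. Update and eviction.** Let $V^{(P)}=\phi^\top\theta$ and start with $w=0$. After an episode from $s_t$ with return $G_t$, put $\delta_t=G_t-V^{(PT)}(s_t)$ and update
$$\theta\leftarrow\theta+\overline\alpha\,\delta_t\phi(s_t),\qquad w\leftarrow w+\alpha\,\delta_t\hat z(s_t).$$
Clip the entries of $w$ to $[-2,2]$. If more than $m$ are nonzero, move each towards zero by the $(m+1)$-st largest magnitude, stopping at zero. This is the eviction rule of Misra and Gries [17], and it leaves at most $m$ occupied slots.

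**Theorem 6.1.** *Let $\epsilon,\delta\in(0,1)$ and $R\ge8L\ln(2n/\delta)/\epsilon^2$. For each task satisfying Assumptions 5.1 and 5.2, there is a table with at most $192kL^2/\epsilon$ occupied slots such that $\|v_0+V^{(T)}-v_\tau\|_\infty\le\epsilon$ with probability at least $1-\delta$ over the hashes.*

**Theorem 6.2 (Continual prediction).** *Suppose Assumptions 5.1 and 5.2 hold, $\|\phi(s)\|_2\le1$, and $v_0=\phi^\top\theta^\circ$ for some $\theta^\circ$. Fix any sequence of tasks $\tau_t$ and start states $s_t$, $t\le K$, with at most $C-1$ task switches. Given the past and the hashes, let $G_t$ have mean $v_{\tau_t}(s_t)$ and variance at most $1$. For $\epsilon\in(0,1]$, take*
$$R=\lceil L/\epsilon\rceil,\qquad m=\lceil768kL^2/\epsilon\rceil,\qquad 0<\overline\alpha\le\alpha=\epsilon/(8L).$$
*Then the predictions made before each episode satisfy*
$$\frac1K\sum_{t=1}^K\mathbb E\big(V^{(PT)}_t(s_t)-v_{\tau_t}(s_t)\big)^2\le3\epsilon+\frac{2\|\theta_1-\theta^\circ\|_2^2}{\overline\alpha K}+\frac{15360\,kL^2\,C}{\epsilon K}.$$

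*Proof.* Both theorems are proved in Appendix A.2. ∎

The cost of learning the permanent component is paid once. Each switch adds only $O(kL^2/\epsilon)$ to the total error, however large the permanent model and however long the horizon. The agent is told neither when the task changes nor where.

## 7 Limits in Control

We now ask the transient component to repair *optimal* action values. We allow only closures, so no task adds a reward or a shortcut. Greedy policies break ties by a fixed order of the actions.

**Theorem 7.1 (Lower bound).** *There is an absolute constant $c_0>0$ such that the following holds. Let $b\ge2$ divide $k$, and let $H\ge16$ be an integer with $k\log_2H\le H$. Put*
$$N=\big\lceil(H/8)^{k(1-1/b)^2}\big\rceil .$$
*Each statement below holds for some environment with two actions, $n=O(N^2)$ states and total reward at most $1$.*

*(a) There are $N$ tasks with $k$ closures, and $N$ start states, such that every representation of width at most $c_0N/\ln N$ has a suboptimal greedy action on at least a third of the (task, start state) pairs. Each such action loses at least $1/(10b^2)$ in value.*

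*(b) Suppose a representation of the tasks with $3k$ closures is $1/(160b^2)$-accurate and uses at most $10n$ features, possibly dense, with entries in $[-1,1]$. Then*
$$\max_\tau\|w_\tau\|_1\ge c_0b^{-2}(N/\ln N)^{1/4}-1 .$$

With $b=2$, part (a) gives a loss of $1/40$ unless the width is about $(H/8)^{k/4}$.

Part (b) covers every estimate $Q^{(T)}(x)=\sum_jw_j\,\kappa(x,x_j)$ that stores state–action pairs $x_j$ and compares them with the query through a kernel with $|\kappa|\le1$. The kernel may be designed with full knowledge of the environment. If the stored values are bounded by a constant, $H^{\Omega(k)}$ slots are needed. For prediction, Theorem 5.3 meets the same restrictions on the features with $\|w_\tau\|_1\le96kL$.

**Theorem 7.2 (Upper bound).** *In any environment with $A$ actions, nonnegative rewards and optimal values at most $1$, and for any $\epsilon\in(0,1]$, the tasks with at most $k$ closures have an $\epsilon$-accurate representation of width*
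$$O\big((2H/\epsilon)^k\,k\log(2nA)/\epsilon^2\big).$$

*Proof.* Both theorems are proved in Appendix A.3. ∎

Since $b$ can be any constant, the exponent $k$ cannot be replaced by $(1-\eta)k$, for a fixed $\eta>0$, at all constant accuracies. Accuracy $\epsilon/(2H)$ makes the greedy policy $\epsilon$-optimal. So the worst-case width for near-optimal behaviour is also $H^{\Theta(k)}$, up to the logarithmic factor.

## 8 Discussion and Conclusion

For prediction, the intuition of Anand and Precup holds in every environment. A small table can absorb any local change, provided that states share bins when they share futures. The permanent system thus has two jobs: supplying baseline values, and supplying the hash through which the transient system generalizes.

For control, the additive decomposition can fail on the very example that motivates it. The closures take only $O(k\log n)$ bits to record, but expressing their effect as an additive correction takes $H^{\Omega(k)}$ bins or slots. An agent that stores the closures and plans with a model is not subject to this bound.

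Our results have limitations. The hashes require a model or simulator of the base dynamics, and Theorem 6.2 learns from returns and not from one-step targets. We prove optimality for the norm and for the average error, but not for the factor $L^2/\epsilon$ in the width. The hard control tasks use carefully correlated closures, and we do not know the right size when roads close independently.

## A Appendix

Besides textbook facts, we use one result without proof.

**Theorem A.1 (Warren [22], in the form given in [1]).** *Let $p\ge v$. Then $p$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edp/v)^v$ sign patterns in $\{-,0,+\}^p$.*

### A.1 Prediction

Let $X_0,X_1,\dots$ be the base chain. It is almost surely absorbed in a terminal state $\dagger$. Set $X_\infty=\dagger$ and extend all functions by $f(\dagger)=0$. Let $T_B=\inf\{t\ge0:X_t\in B\}$ and $T_j=T_{\{j\}}$, with $\inf\emptyset=\infty$. Then $(\Omega_Bf)(s)=\mathbb E_sf(X_{T_B})$.

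The next lemma is the ranking case of the stable committee theorem [13]. We include the argument of [7, 13], adapted to trajectories.

**Lemma A.2.** *For every start distribution $\mu$ and every real $l>0$, there is a set $B$ with $|B|\le l$ such that $\Pr_\mu(T_j<T_B)\le24/l$ for every state $j$.*

*Proof.* **A random set.** Let $\lambda$ be a finite measure on trajectories, with total mass $|\lambda|$, and let $m\ge0$ be an integer. Given any distribution $\nu$ on states, draw $j,j_1,\dots,j_m$ independently from $\nu$. On each trajectory, at most one of these $m+1$ draws is reached strictly before all the others. By symmetry,
$$\mathbb E\,\lambda\big(T_j<T_{\{j_1,\dots,j_m\}}\big)\le|\lambda|/(m+1).$$
By the minimax theorem for finite games, there is a distribution $\Lambda$ on sets of size at most $m$ such that
$$\mathbb E_{B\sim\Lambda}\,\lambda(T_j<T_B)\le|\lambda|/(m+1)\qquad\text{for all }j. \tag{2}$$

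**A fixed set for half of the trajectories.** For a trajectory $\xi$, let $t(\xi)\le\infty$ be a median of $T_B(\xi)$ under $B\sim\Lambda$. If $T_j(\xi)<t(\xi)$, then $T_j(\xi)<T_B(\xi)$ with probability at least $1/2$. So (2) gives $\lambda(T_j<t)\le2|\lambda|/(m+1)$.

Also, $T_B(\xi)\le t(\xi)$ with probability at least $1/2$. Hence, for some $B$, the set $\mathcal G=\{T_B\le t\}$ has mass at least $|\lambda|/2$. On $\mathcal G$, the inequality $T_j<T_B$ implies $T_j<t$. Therefore
$$\lambda\big(\mathcal G\cap\{T_j<T_B\}\big)\le2|\lambda|/(m+1)\qquad\text{for all }j. \tag{3}$$

**Iteration.** Let $\lambda_0$ be the law of the chain started from $\mu$, and put $a=(1-2^{-1/2})l$. For $r=0,1,\dots$, apply (3) to $\lambda_r$ with $m=\lfloor a2^{-r/2}\rfloor$, obtaining $B_r$ and $\mathcal G_r$. Let $\lambda_{r+1}$ be the restriction of $\lambda_r$ to the complement of $\mathcal G_r$. Then $|\lambda_r|\le2^{-r}$, so almost every trajectory is eventually removed.

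The union $B=\bigcup_rB_r$ has size at most $\sum_ra2^{-r/2}=l$. Since $T_B\le T_{B_r}$,
$$\Pr\nolimits_\mu(T_j<T_B)\le\sum_{r\ge0}\frac{2\cdot2^{-r}}{a2^{-r/2}}=\frac{2}{(1-2^{-1/2})^2\,l}<\frac{24}{l}.\qquad∎$$

**Lemma A.3.** *For every task, every set $B$ and every state $s$,*
$$|\Delta_\tau(s)-\Omega_B\Delta_\tau(s)|\le2\Pr\nolimits_s(T_{F_\tau}<T_B)\le2\sum_{j\in F_\tau}\Pr\nolimits_s(T_j<T_B).$$

*Proof.* Let $T=T_{F_\tau\cup B}$. By (1), $\Delta_\tau(X_{t\wedge T})$ is a bounded martingale, so $\Delta_\tau(s)=\mathbb E_s\Delta_\tau(X_T)$. The variables $\Delta_\tau(X_T)$ and $\Delta_\tau(X_{T_B})$ agree unless $T_{F_\tau}<T_B$, and they never differ by more than $2$. The second inequality is a union bound. ∎

**Proof of Theorem 5.3.**

**Hierarchy.** Let $U_1$ be the set of all states. For $i<L$, obtain $U_{i+1}$ from Lemma A.2 with $\mu$ uniform on $U_i$ and $l=|U_i|/2$. If $U_i$ is empty, let $U_{i+1}$ be empty. The sets need not be nested. They satisfy $|U_i|\le2^{1-i}n$ and
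$$\sum_{u\in U_i}\Pr\nolimits_u(T_j<T_{U_{i+1}})\le48\qquad\text{for all }j\text{ and all }i<L. \tag{4}$$
In particular, $|U_L|\le k$ and $\sum_i|U_i|\le2n$. Put $U_{L+1}=\emptyset$.

**Features.** Let $\Omega_i$ be the $U_i\times U_{i+1}$ matrix with entries $\Omega_{U_{i+1}}(u,u')$. Define $Z_1=I$ and $Z_{i+1}=Z_i\Omega_i$. These are products of nonnegative matrices with row sums at most $1$, so they have the same two properties. They do not depend on the task.

**Weights.** Let $f_i$ be the restriction of $\Delta_\tau$ to $U_i$. Define $w_{\tau,i}=f_i-\Omega_if_{i+1}$ for $i<L$, and $w_{\tau,L}=f_L$. Then $Z_iw_{\tau,i}=Z_if_i-Z_{i+1}f_{i+1}$ for $i<L$. The sum over all levels telescopes to $Z_1f_1=\Delta_\tau$.

Every weight has magnitude at most $2$. For $i<L$, Lemma A.3 and (4) give
$$\|w_{\tau,i}\|_1\le2\sum_{j\in F_\tau}\sum_{u\in U_i}\Pr\nolimits_u(T_j<T_{U_{i+1}})\le96k .$$
Finally, $\|w_{\tau,L}\|_1\le|U_L|\le k$. ∎

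**Proof of Theorem 5.5.** For (a), take $B$ from Lemma A.2. By Lemma A.3, the mean absolute error is at most $48k/l$. Each error is at most $2$, which gives the bound on the square.

For (b), fix a trajectory from $s$. At most one of the $m+1$ exchangeable sets $F_\tau,F_{\tau_1},\dots,F_{\tau_m}$ is reached strictly before all the others. Thus $\mathbb E\Pr_s(T_{F_\tau}<T_B)\le1/(m+1)$, and Lemma A.3 applies. ∎

**Proof of Theorem 5.6.** We apply the classical spectral bound for prefix sums to $k$ copies at once.

**Environment.** Take $k$ corridors with states $(i,x)$, $0\le x<q$, each paying $1$ at its last state. Any remaining states terminate at once. Task $y\in\{0,\dots,q-1\}^k$ closes the states $(i,y_i)$, so
$$\Delta_y(i,x)=-\gamma^{q-1-x}\,\mathbf 1[x\le y_i].$$
Let $y$ be uniform, and let $\mu$ be uniform on the $k(q-1)$ corridor states with $x\ge1$.

**Spectrum.** For $1\le x\le x'$, the indicators $\mathbf 1[x\le y_i]$ and $\mathbf 1[x'\le y_i]$ have covariance $x(q-x')/q^2$. This covariance matrix is $1/q$ times the inverse of the tridiagonal matrix $(-1,2,-1)$ of order $q-1$. Its eigenvalues are
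$$\frac1{4q\sin^2(\pi r/2q)}\ge\frac{q}{\pi^2r^2},\qquad r=1,\dots,q-1 .$$
The factors $\gamma^{q-1-x}\ge1/2$ reduce the eigenvalues by at most a factor $4$, and different corridors are independent.

Let $E$ be the matrix with entries $(v_y(s)-\mathbb E_yv_y(s))/\sqrt{k(q-1)q^k}$, for $s$ in the support of $\mu$. Its singular values fall into $q-1$ groups of $k$, and those in group $r$ are at least $1/(2\pi r\sqrt k)$.

**Part (a).** The trace norm of $E$ is at least $\frac{\sqrt k}{2\pi}\sum_{r<q}\frac1r\ge\frac{\sqrt k}{2\pi}\ln q$. An exact representation factors $E$ into the normalized rows $z(s)$ and the normalized columns $w_y-\mathbb E_yw_y$. The trace norm is at most the product of the Frobenius norms of these factors, which is at most the norm of the representation.

**Part (b).** With $l$ features, the centered predictions have rank at most $l$, and centering does not increase the squared error. Put $p=\lceil l/k\rceil\le2l/k$. Since $2p+1\le5l/k\le n/k$, we have $2p\le q-1$. By the Eckart–Young theorem, the error averaged over tasks is at least
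$$\frac1{4\pi^2}\sum_{r=p+1}^{2p}\frac1{r^2}\ge\frac1{16\pi^2p}\ge\frac{k}{320\,l}.\qquad∎$$

### A.2 Hashing and online learning

Fix a task, a state $s$ and one rollout. Write $Y_i$ for its hashes, with $\dagger$ for an empty hash and $Y_{L+1}=\dagger$. By the strong Markov property, $(Y_i)$ is a Markov chain with transition matrices $\Omega_i$. Hence $w_{\tau,i}(Y_i)=\Delta_\tau(Y_i)-\mathbb E[\Delta_\tau(Y_{i+1})\mid Y_i]$, and
$$\sum_{i=1}^Lw_{\tau,i}(Y_i)-\Delta_\tau(s)=\sum_{i=1}^L\Big(\Delta_\tau(Y_{i+1})-\mathbb E[\Delta_\tau(Y_{i+1})\mid Y_i]\Big).$$
The terms on the right are martingale differences. Each has conditional range at most $2$ and conditional variance at most $1$.

Let $\beta_\tau(s)=\hat z(s)^\top w_\tau-\Delta_\tau(s)$. Averaging $R$ independent rollouts, and using the Azuma–Hoeffding inequality for the tail, gives
$$\mathbb E\,\beta_\tau(s)^2\le L/R,\qquad \Pr\big(|\beta_\tau(s)|>\epsilon/2\big)\le2e^{-R\epsilon^2/(8L)}. \tag{5}$$
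Also, $\|\hat z(s)\|_2^2\le\|\hat z(s)\|_1\le L$.

**Proof of Theorem 6.1.** Keep the entries of $w_\tau$ with magnitude above $\epsilon/(2L)$. There are at most $192kL^2/\epsilon$ of them, and deleting the rest changes each estimate by at most $\epsilon/2$. Apply (5) with a union bound over the states. ∎

**Proof of Theorem 6.2.** We use a tracking argument in the style of [11]. Write $u_t=w_{\tau_t}$ and $J=96kL$, so that $\|u_t\|_1\le J$, $\|u_t\|_\infty\le2$ and $\|u_t\|_2^2\le2J$. Let $e_t$ be the prediction error in episode $t$, and let $\beta_t=\beta_{\tau_t}(s_t)$. Consider the potential
$$\Psi=\|\theta-\theta^\circ\|_2^2/\overline\alpha+\|w-u_t\|_2^2/\alpha .$$

**Gradient step.** We have $e_t-\beta_t=\phi(s_t)^\top(\theta-\theta^\circ)+\hat z(s_t)^\top(w-u_t)$. So the step increases $\Psi$ by at most $2\delta_t(e_t-\beta_t)+2\alpha L\delta_t^2$. Conditionally, $\delta_t$ has mean $-e_t$ and second moment at most $1+e_t^2$. Since $2e_t(e_t-\beta_t)\ge e_t^2-\beta_t^2$, the expected increase is at most
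$$\mathbb E\big[\beta_t^2-e_t^2+2\alpha L(1+e_t^2)\big].$$

**Clipping and eviction.** Clipping increases neither $\Psi$ nor $\|w\|_1$. Let $\lambda_t$ be the amount of shrinkage in episode $t$. Shrinking does not increase $\|w\|_2$ and moves each entry by at most $\lambda_t$. It therefore increases $\Psi$ by at most $2\lambda_tJ/\alpha$.

Shrinking lowers $\|w\|_1$ by at least $m\lambda_t$, whereas the gradient step raises it by at most $\alpha L|\delta_t|$. Since $w$ starts at zero, $m\sum_t\lambda_t\le\alpha L\sum_t|\delta_t|$. Using $\mathbb E|\delta_t|\le1+\mathbb Ee_t^2$, all evictions together add at most $(2JL/m)\sum_t(1+\mathbb Ee_t^2)$ in expectation.

**Switches.** Replacing $u_t$ by $u_{t+1}$ increases $\alpha\Psi$ by
$$\|u_{t+1}\|_2^2-\|u_t\|_2^2-2w^\top(u_{t+1}-u_t)\le2J+8J=10J .$$
Initially, $\Psi\le\|\theta_1-\theta^\circ\|_2^2/\overline\alpha+2J/\alpha$.

**Summation.** Let $\mathcal E=\frac1K\sum_t\mathbb Ee_t^2$. Since $\Psi\ge0$, these bounds and (5) give
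$$\mathcal E\le\frac LR+\Big(2\alpha L+\frac{2JL}m\Big)(1+\mathcal E)+\frac{\|\theta_1-\theta^\circ\|_2^2}{\overline\alpha K}+\frac{10JC}{\alpha K}.$$
Here $L/R\le\epsilon$, the coefficient of $1+\mathcal E$ is at most $\epsilon/2\le1/2$, and $10J/\alpha=7680kL^2/\epsilon$. Rearranging proves the theorem. ∎

### A.3 Control

The lower bound uses failures to single out one of many targets, as in the $2^k$ bound for reachability in [5]. Stochastic transitions and a code raise the number of targets to $H^{\Omega(k)}$. The counting step follows [2].

**Lemma A.4.** *There is a set $\mathcal C\subseteq\{1,\dots,H\}^k$ of size $N$ such that any two distinct $c,c'\in\mathcal C$ satisfy $c'_i<c_i$ for at least $k/b^2$ indices $i$.*

*Proof.* The vectors in $\{1,\dots,H\}^b$ have at most $bH$ different coordinate sums. So some set $\Sigma$ of at least $H^{b-1}/b\ge(H/2)^{b-1}$ vectors has a common sum. Of any two distinct vectors in $\Sigma$, each is smaller than the other in some coordinate.

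Let $r=k/b$. Greedily choose words in $\Sigma^r$ that pairwise differ in at least $r/b$ blocks. Each choice excludes at most $2^r|\Sigma|^{r/b}$ words. The number chosen is thus at least
$$2^{-r}|\Sigma|^{r(1-1/b)}\ge2^{-k/b}(H/2)^{k(1-1/b)^2}\ge(H/8)^{k(1-1/b)^2},$$
because $1/b\le2(1-1/b)^2$. Keep $N$ of them. Each block in which two words differ supplies one of the required indices. ∎

**Proof of Theorem 7.1(a).**

**Corridors and entrances.** For $i\le k$, take a one-way corridor $(i,0),\dots,(i,H)$ whose last state pays $1$ and terminates. For $c\in\mathcal C$, the entrance $u_c$ moves to $(i,c_i)$ with probability $\gamma^{c_i}/k$ for each $i$, and otherwise terminates. The two actions have the same effect at these states.

Task $c$ closes the $k$ states $(i,c_i-1)$. In this task, entrance $u_{c'}$ is blocked in corridor $i$ exactly when $c'_i<c_i$. Each unblocked corridor contributes $\gamma^{H+1}/k$ to its value. By Lemma A.4,
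$$V_c^*(u_c)=\gamma^{H+1},\qquad V_c^*(u_{c'})\le\gamma^{H+1}(1-b^{-2})\quad(c'\ne c).$$

**Decisions.** Fix a sign matrix $M\in\{\pm1\}^{N\times\mathcal C}$, and put $D=\lceil\log_2N\rceil$. Since $N\le H^k\le2^H$, we have $D\le H$.

At start state $x\in\{1,\dots,N\}$, action $a\in\{\pm1\}$ leads to the root of a separate binary decision tree of depth $D$. Its leaves are the entrances $u_c$ with $M_{xc}=a$, and unused leaves are terminal. There are $O(N^2+kH)$ states. This is $O(N^2)$, because $N^2\ge(H/8)^{k/2}$.

In task $c$, action $M_{xc}$ has optimal value $\gamma^{D+H+2}\ge\gamma^{2H+2}\ge1/10$ at $x$. The other action has at most $1-b^{-2}$ times this value. It therefore loses at least $1/(10b^2)$.

**Counting.** Consider a representation of integer width $W\le N/4$. Its greedy action at $x$ in task $c$ is determined by the sign of $p_x+y_x^\top w_c$, where
$$p_x=Q^{(P)}(x,+1)-Q^{(P)}(x,-1),\qquad y_x=z(x,+1)-z(x,-1).$$
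Only the coordinates used by some $y_x$ matter, and we may relabel them as $1,\dots,2WN$. Each $y_x$ uses at most $2W$ of them, and each $w_c$ at most $W$. So at most $(2WN)^{3WN}$ choices of supports cover all cases.

For fixed supports, the $N^2$ expressions are quadratic polynomials in $v$ variables, with $N\le v\le4WN\le N^2$. By Theorem A.1, they take at most $(16eN)^{4WN}$ sign patterns. Hence all representations of width $W$ together produce at most $\exp(O(WN\ln N))$ matrices of greedy actions. This family of matrices does not depend on $M$.

By Hoeffding's inequality, a uniformly random $M$ agrees with a fixed matrix on more than two thirds of its entries with probability at most $e^{-N^2/18}$. For $W\le c_0N/\ln N$ with $c_0$ small enough, a union bound gives an $M$ that differs from every matrix in the family on at least a third of its entries. ∎

**Proof of Theorem 7.1(b).** For bounded $N$, the claim is trivial once $c_0$ is small. So assume $N$ exceeds a large absolute constant.

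**Environment.** Take three copies of the construction above, with independent random matrices $M^1,M^2,M^3$. A task $\mathbf c=(c^1,c^2,c^3)$ closes $k$ states in each copy.

Add new start states $x\in\{1,\dots,N\}$. From $x$, the agent chooses signs $a,\sigma_1,\sigma_2$ in three successive steps, and we set $\sigma_3=a\sigma_1\sigma_2$. The third step picks a copy $t$ uniformly at random and moves to the root of its tree for $(x,\sigma_t)$. There are still $O(N^2)$ states.

Let $\chi_{\mathbf c}(x)=\prod_tM^t_{xc^t}$. The agent can make all three signs correct if and only if $a=\chi_{\mathbf c}(x)$. Hence
$$\chi_{\mathbf c}(x)\big(Q^*_{\mathbf c}(x,+1)-Q^*_{\mathbf c}(x,-1)\big)\ge\frac{\gamma^{D+H+4}}{3b^2}\ge g:=\frac1{40b^2}. \tag{6}$$

**Near-orthogonality.** Use the inner product $\langle f,f'\rangle=\frac1N\sum_xf(x)f'(x)$. For $\mathbf c\ne\mathbf c'$, the products $\chi_{\mathbf c}(x)\chi_{\mathbf c'}(x)$ are independent uniform signs. Put $\eta=4\sqrt{\ln N/N}$. By Hoeffding's inequality, $|\langle\chi_{\mathbf c},\chi_{\mathbf c'}\rangle|>\eta$ has probability at most $2N^{-8}$. We can therefore fix the matrices so that this occurs for no pair.

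Put $\rho=\sqrt{2\eta}$. Suppose $\|f\|_\infty\le1$ and $|\langle f,\chi_{\mathbf c}\rangle|>\rho$ for $h\ge1$ tasks. Applying Cauchy–Schwarz to the signed sum of these $\chi_{\mathbf c}$ gives $h^2\rho^2<h+h^2\eta$. Thus $h<1/\eta\le\sqrt N$.

**A task that no feature captures.** Let $J=\max_\tau\|w_\tau\|_1$. The predicted difference between the two actions at $x$ is $p_x+2\sum_jw_{\mathbf c,j}f_j(x)$, where $f_j(x)=(z_j(x,+1)-z_j(x,-1))/2$ lies in $[-1,1]$. Accuracy implies $\|p\|_\infty\le2+2J$.

The functions $f_j$ and $p/(2+2J)$ number at most $10n+1=O(N^2)$. So at most $O(N^{5/2})$ of the $N^3$ tasks have correlation above $\rho$ in magnitude with one of them. Choose any other task $\mathbf c$.

The accuracy is $g/4$, so by (6) the predicted difference has inner product at least $g/2$ with $\chi_{\mathbf c}$. By the choice of $\mathbf c$, that inner product is at most $\rho(2+2J)+2\rho J$. Hence $J\ge g/(8\rho)-1/2$, which gives the stated bound. ∎

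**Proof of Theorem 7.2.** We adapt the random deletions of Weimann and Yuster [23]. Let $Q_F^*$ denote the optimal action values when $F$ is closed. Let $\Gamma$ contain each state independently with probability $p=\epsilon/(2H)$.

Since rewards are nonnegative, $Q^*_{F\cup\Gamma}\le Q^*_F$. For the reverse direction, start from any state–action pair and follow an optimal policy for $F$. With discounting treated as termination, the episode has expected length at most $H$. It meets $\Gamma$ with probability at most $pH$, and then loses a continuation value of at most $1$. So, entrywise,
$$0\le Q_F^*-\mathbb E\,Q^*_{F\cup\Gamma}\le\epsilon/2 .$$

For an integer $m$, draw $l=\lceil2m/p^k\rceil$ independent copies $\Gamma_i$ of $\Gamma$. Use the functions $Q^*_{\Gamma_i}$ as features, with $Q^{(P)}=0$. Represent task $F$ by the average of the first $m$ features with $\Gamma_i\supseteq F$.

By a Chernoff bound, fewer than $m$ such features exist with probability at most $e^{-m/4}$. Conditionally on their indices, the selected sets are independent copies of $F\cup\Gamma$. At a fixed state–action pair, their average misses its mean by more than $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/2}$.

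A union bound over the at most $(n+1)^k$ tasks and the $nA$ pairs succeeds for some $m=O(k\log(2nA)/\epsilon^2)$. The resulting representation is $\epsilon$-accurate and has width at most $l$. ∎
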